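# The Size of the Cost-effectiveness Frontier in Two-State Screening Problems: One Kind of Test Error Versus Two

Claude

*Autonomous unpublished manuscript*

Mohammadi, Skandari and Shah (2024) propose giving policymakers a cost-effective policy for every willingness to pay (WTP), and their algorithm finds one item of this menu per iteration. We study how long the menu can be. Our model has two hidden states, $T$ periods, and age-dependent incidence, costs and utilities. The test has a false-positive rate $\alpha$ and a false-negative rate $\beta$, with $\alpha+\beta<1$, and positive results are confirmed without error. Suppose that earlier detection is never worse over the WTP range. If both error rates are positive, the longest menu has $2^{\Theta(T)}$ items, and the lower bound survives approximation on a suitable belief grid of $O(T)$ points. If either rate is zero, or if only fixed screening schedules are allowed, the menu has at most $T^{O(\log^2T)}$ items, even though exponentially many beliefs may be reachable. For a fixed test, this improves to $T^{O(\log T)}$ when the ratio of incidence to the value of earlier detection never falls by more than a constant factor, and that order is attained. Without the assumption on earlier detection, false negatives alone can produce an exponential menu.

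*Key words:* cost-effectiveness frontier; partially observable Markov decision process; imperfect screening; parametric optimization; lower bounds

## 1. Introduction

A cost-effective screening policy maximizes net monetary benefit (NMB), which is WTP times quality-adjusted life expectancy (QALE) less cost. Since the right WTP is disputed, Mohammadi et al. (2024) recommend reporting a menu that contains an optimal policy for each of its values. Their Algorithm 1 builds the menu by repeatedly minimizing an incremental cost-effectiveness ratio. Their Proposition 2 shows that a frontier with $m$ breakpoints takes exactly $m-1$ iterations and that the resulting menu is as short as possible.

How far this guarantee can be strengthened depends on $m$, which they prove to be finite. Every method that lists the exact menu must produce $m$ items. They expect few items within a plausible WTP range, and the simple structure of screening gives some reason to hope for a polynomial bound.

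We show that no such bound holds, even with two hidden states, once the data may depend on age. The worst case is governed by the testing protocol of their clinical study, in which a cheap, fallible test is followed by an exact one when it is positive. A negative result leaves some risk that the disease was missed, whereas a false alarm removes that risk. With both kinds of error, one test can therefore send healthy patients down two different schedules. We use this effect to double the number of breakpoints every two periods. With only one kind of error, and provided that earlier detection is never worse, we prove that the menu has quasi-polynomial length.

## 2. Literature Review

Suen and Goldhaber-Fiebert (2016) construct the frontier from a list of evaluated policies. Roijers et al. (2013) survey methods for multi-objective Markov decision processes (MDPs), and Li et al. (2024) and Luo and Pappas (2026) compute exact Pareto fronts. On the size of such fronts, Etessami et al. (2008) give two-objective MDPs of size $n$ with $n^{\Omega(\log n)}$ vertices. Mandow et al. (2020) give examples with exponentially many non-dominated values, which need not be vertices. These constructions choose the transition graph freely. In screening, disease onset is uncontrolled and the only action is a given test.

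The closest results concern parametric optimization. A parametric shortest path problem on $n$ nodes has at most $n^{O(\log n)}$ breakpoints (Gusfield 1980). This order is attained (Carstensen 1983b, Mulmuley and Shah 2001), also in planar graphs (Gajjar and Radhakrishnan 2019). Gusfield's bound covers tests that never miss the disease, because every such test resets the belief. With false negatives, the graph of beliefs can have exponentially many nodes, and his bound is no longer informative.

Parametric linear programs and minimum cuts can have exponentially many breakpoints (Murty 1980, Carstensen 1983a). Minimum cuts can have exponentially many solutions even under two monotone parameters (Allman et al. 2022). Submodularity and monotonicity alone therefore cannot give our upper bound.

Several of our tools are borrowed. Doubling the number of linear pieces by iterating a V-shaped map is a familiar device; see, for example, Telgarsky (2016). Working with cumulative counts is standard in the theory of multimodularity (Hajek 1985), and our monotonicity argument is that of Topkis (1978). Our crossing lemma is in the spirit of Aubry and Le Daeron (1983). Following a parallel computation round by round as a parameter varies is due to Megiddo (1983) and Mulmuley (1999).

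## 3. Contributions

Our first contribution is an exponential lower bound for every informative test that makes both kinds of error. It holds inside any prescribed WTP interval. It also holds for a small grid-based approximation, which is the setting in which Mohammadi et al. run their algorithm.

Our second contribution is a quasi-polynomial upper bound for tests that miss the disease but raise no false alarms, when earlier detection is never worse. To our knowledge, no subexponential bound was known for this model. The bound also covers fixed schedules under any informative test, so in this class an exponential menu requires history-dependent policies.

Finally, two constructions mark the limits of the upper bound. One adapts the recursion of Carstensen, Mulmuley and Shah to show that $T^{\Omega(\log T)}$ items can be needed at every sensitivity. The other shows that the assumption on earlier detection cannot be removed.

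## 4. Screening Model

### 4.1. Model Description

The model has the following components.

- **States.** In periods $t=0,\dots,T$, the patient is healthy or has an irreversible hidden disease. Onset occurs in period $t$ with probability $p_t$, where $\sum_t p_t<1$. Let $S_t=1-\sum_{s\le t}p_s$.
- **Actions.** At the start of each period $t\ge1$, before that period's onset, we test or wait.
- **Observations.** A test is positive with probability $\alpha$ if the patient is healthy and $1-\beta$ if diseased, independently given the states. We assume $\alpha+\beta<1$. A positive result is followed by an error-free confirmation, and confirmed disease ends screening.
- **Losses.** The test and the confirmation cost $\kappa_t\ge0$ and $\kappa'_t\ge0$. Undetected disease in period $t$ causes a loss $\ell_t(\lambda)$, where $\ell_T$ includes all later consequences. Detection in period $t$ causes a lump-sum loss $R_t(\lambda)$. Each loss is a cost plus the WTP $\lambda$ times a QALE loss. Discounting and state-independent mortality are absorbed into these quantities.

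This is the protocol of Mohammadi et al. with one hidden disease stage, an opportunity to test in every period, and no self-detection. We allow incidence, prices and losses to depend on age.

Fix a WTP range $\Lambda=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$. Let $m$ be the number of affine pieces of the optimal NMB on $\Lambda$. Each piece corresponds to one breakpoint of the frontier, and $m$ is the length of the shortest menu that serves all of $\Lambda$.

A *schedule* is a policy whose test dates are fixed in advance and followed until detection. We write $m^s$ for the number of pieces when only schedules are allowed.

### 4.2. Model Formulation

For $1\le t\le T$, define

$$c_t=S_{t-1}(\kappa_t+\alpha\kappa'_t),\qquad e_t=\frac{\kappa_t}{1-\beta}+\kappa'_t+R_t,\qquad w_t=\ell_t+e_{t+1}-e_t,$$

with $e_{T+1}=0$ and $w_0=0$. The affine function $w_t(\lambda)$ is the net loss from postponing a detection from period $t$ to period $t+1$. Let $\rho=\beta/(1-\alpha)<1$, and consider the recursion

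$$\begin{aligned}G_t(x)&=w_tx+W_{t+1}(x+p_t),\qquad W_{T+1}=0,\\ W_t(x)&=\min\{G_t(x),\ c_t+\alpha G_t(0)+(1-\alpha)G_t(\rho x)\}.\end{aligned}\tag{1}$$

The state $x$ represents a probability of disease of $x/(x+S_{t-1})$ at the start of period $t$.

We describe a schedule by the number $n_t$ of its tests up to and including period $t$. Thus $n_0=0$ and $n_t-n_{t-1}\in\{0,1\}$. With $0^0=1$, let

$$F(n;\lambda)=\sum_{t=1}^Tc_t(n_t-n_{t-1})+\sum_{0\le s<t\le T}p_sw_t(\lambda)\beta^{\,n_t-n_s}.\tag{2}$$

**LEMMA 1.** *The following hold.*

*(a) The numbers $m$ and $m^s$ count the pieces on $\Lambda$ of the concave functions $V=W_1(p_0)$ and $V^s=\min_nF(n;\cdot)$.*

*(b) If $\alpha\beta=0$, then $V=V^s$.*

*(c) For any $p_t,c_t\ge0$ and any nondecreasing affine functions $w_1,\dots,w_T$, some instance has the functions $V$ and $V^s$ given by (1) and (2).*

By part (c), we may specify examples through $(p,c,w)$ without normalizing $p$. Our upper bounds use the following condition.

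**ASSUMPTION 1 (Earlier detection is never worse).** $w_t(\lambda)\ge0$ for all $t$ and all $\lambda\in\Lambda$.

## 5. Size of the Frontier

### 5.1. Tests with Both Kinds of Error

In a *grid-based approximation*, the belief at the start of each period is replaced by its two neighbors in a finite grid containing $0$ and $1$, with weights that preserve its mean.

**THEOREM 1.** *Every instance has $m\le3^T$. Conversely, let $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $T\ge7$. For every $\Lambda$, some instance with horizon at most $T$ satisfies Assumption 1 and has*

$$m>2^{T/2-4}.$$

*Moreover, there is a set of at most $5T$ beliefs such that the same lower bound holds for the approximation of this instance on every grid containing that set.*

The theorem applies, for example, to the specificity of 88% and sensitivity of 93.3% used by Mohammadi et al. It shows that their Algorithm 1 can take $2^{\Omega(T)}$ iterations on an occupancy-measure program with $O(T^2)$ variables. No other method can list that menu in fewer than $2^{\Omega(T)}$ steps.

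### 5.2. Tests with One Kind of Error

For an integer $D\ge1$, call an instance *$D$-regular* if either $\beta=0$, or $p_t$ and $w_t(\lambda)$ are positive for $t\ge1$ and $\lambda\in\Lambda$ and

$$\frac{p_t}{w_t(\lambda)}\ \ge\ \beta^{2D}\,\frac{p_s}{w_s(\lambda)}\qquad(1\le s<t\le T,\ \lambda\in\Lambda).\tag{3}$$

This condition restricts only declines in the ratio. At a sensitivity of 93.3%, the choice $D=1$ already permits a decline by a factor of 222.

**THEOREM 2.** *Let $T\ge2$. Under Assumption 1,*

$$m^s\le T^{O(\log^2T)}.$$

*If the instance is also $D$-regular, then $m^s\le T^{O(\log T\,\log(D+1))}$. The implied constants are absolute. When $\alpha\beta=0$, both bounds hold for $m$.*

The proof rests on the fact that earlier and later periods affect the interior of a time interval only through two numbers. One measures the disease carried into the interval, and the other measures the loss attached to disease carried out of it.

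To formalize this, call an instance *generic* if $\beta>0$, all $p_t$ are positive, $w_1,\dots,w_T$ are positive on $\Lambda$, and the function $A$ below takes distinct values on the distinct segments of each interval. A perturbation will reduce Theorem 2 to this case.

A *segment* on an interval $I$ of periods is a sequence $(n_t)_{t\in I}$ in $\{0,\dots,T\}$ with increments in $\{0,1\}$. Its first and last values are its *endpoints*, and their difference is its number of tests. Let $F_I$ consist of the terms of (2) that involve only periods in $I$, and define

$$A(n)=\sum_{t\in I}p_t\beta^{-n_t},\qquad B(n)=-\sum_{t\in I}w_t\beta^{n_t},\qquad \Phi_I(n;X,Y)=F_I(n)-XB(n)-YA(n).$$

For fixed $\lambda$, a segment is *exposed at* $(X,Y)\in\mathbb R^2$ if it is the unique minimizer of $\Phi_I(\cdot;X,Y)$ among segments with its endpoints. It is *exposed* if it is exposed at some point.

**PROPOSITION 1.** *In a generic instance, for each $\lambda\in\Lambda$, every interval has at most $T^{O(\log T)}$ exposed segments. If the instance is $D$-regular, every interval has at most $T^{O(\log(D+1))}$.*

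**PROPOSITION 2.** *Suppose that in a generic instance, for each $\lambda\in\Lambda$, every interval has at most $K$ exposed segments. Then $m^s\le(KT)^{O(\log T)}$.*

Proposition 1 is the main step. It says that, at one WTP, a short list of segments serves every possible past and future. Proposition 2 controls how often these lists change as the WTP moves.

### 5.3. Limits of the Upper Bound

**THEOREM 3.** *For all $\alpha,\beta\ge0$ with $\alpha+\beta<1$, every $\Lambda$, and every integer $k\ge2$, some $1$-regular instance with horizon at most $k9^k$ satisfies Assumption 1 and has $m^s\ge3^{k^2}$.*

Taking the largest $k$ with $k9^k\le T$ gives $m^s\ge T^{\Omega(\log T)}$. The three theorems and Lemma 1(b) now yield a classification.

**COROLLARY 1.** *Fix $\alpha$, $\beta$ and $\Lambda$. Among instances with horizon at most $T$ that satisfy Assumption 1, the largest value of $m$ is as follows.*

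| Errors of the test | Largest $m$ |
|---|---|
| $\alpha>0$, $\beta>0$ | $2^{\Theta(T)}$ |
| $\beta=0$ | $T^{\Theta(\log T)}$ |
| $\alpha=0$, $\beta>0$, $D$-regular for a fixed $D$ | $T^{\Theta(\log T)}$ |
| $\alpha=0$, $\beta>0$, in general | between $T^{\Omega(\log T)}$ and $T^{O(\log^2T)}$ |

Assumption 1 can fail when maintaining a treatment costs more than it gains at some ages. The upper bound can then fail too.

**PROPOSITION 3.** *Let $\alpha=0$, $0<\beta<1$ and $T\ge2$. If Assumption 1 is dropped, then for every $\Lambda$ some instance with horizon at most $T$ has $m\ge2^{\lfloor(T+1)/3\rfloor}$.*

## 6. Discussion and Conclusion

The guarantee of one iteration per breakpoint cannot be turned into a polynomial bound in the horizon. Neither two hidden states, a narrow WTP range, nor a grid of linear size prevents an exponential menu. When earlier detection is never worse, however, such a menu requires false positives, false negatives and history-dependent policies together.

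These are worst-case results about the exact frontier. Our examples use data that vary sharply with age, and adjacent breakpoints may differ very little in value. They do not show that a calibrated model has a long menu, or that an approximate menu must be long.

We have not closed the gap in the last row of Corollary 1. We also leave open the size of the frontier when only mortality depends on age, and whether Theorem 2 extends to several hidden disease stages.

## Appendix A Table of notations

| Symbol | Description |
|---|---|
| $\lambda$, $\Lambda$ | WTP and its range |
| $\alpha$, $\beta$, $\rho$ | False-positive rate, false-negative rate, and $\beta/(1-\alpha)$ |
| $p_t$, $c_t$, $w_t$ | Incidence, cost of testing healthy patients, and net loss from delay |
| $n_t$ | Number of scheduled tests up to period $t$ |
| $V$, $V^s$ | Optimal loss over all policies and over schedules |
| $m$, $m^s$ | Numbers of pieces of $V$ and $V^s$ on $\Lambda$ |
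| $\Phi_I(n;X,Y)$ | Loss of a segment under boundary terms $X$ and $Y$ |

## Appendix B Proofs

### B.1 Model Formulation

**Proof of Lemma 1:** (a) Let $y_t$ be the probability that the disease is present and undetected in period $t$. Detection occurs in period $t$ with probability $y_{t-1}+p_t-y_t$. The probability of testing a diseased patient in that period is this quantity divided by $1-\beta$. The expected loss is therefore

$$\sum_{t\ge1}c_t\Pr(\text{test in }t\mid\text{healthy at the start of }t)+\sum_{t\ge0}\ell_ty_t+\sum_{t\ge1}e_t(y_{t-1}+p_t-y_t).$$

Since $y_0=p_0$, the last two sums equal $\sum_{t\ge1}w_t(y_t-p_t)$ plus a policy-independent affine function of $\lambda$. For a schedule, $y_t-p_t=\sum_{s<t}p_s\beta^{n_t-n_s}$, which gives (2).

For a general policy, weight each history without a detection by its probability for a patient who is still healthy. Let $x$ be the joint probability of that history and disease, divided by the weight. A false alarm multiplies the weight by $\alpha$ and sets $x$ to $0$. A negative result multiplies the weight by $1-\alpha$ and $x$ by $\rho$. Onset then adds $p_t$ to $x$. Backward induction gives (1).

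(b) If $\alpha=0$, a patient who is still being screened has seen only negative results, so every deterministic policy is a schedule. If $\beta=0$, both outcomes of a test in (1) lead to the same state, so some schedule is optimal.

(c) Replacing $(p,w)$ by $(\varepsilon p,w/\varepsilon)$ changes neither $V$ nor $V^s$, and it preserves Assumption 1 and (3). We may thus assume $\sum_tp_t<1$. Set $\kappa'_t=0$ and $\kappa_t=c_t/S_{t-1}$, and use the slope of $w_t$ as the QALE loss in $\ell_t$. The constant term of $w_t$ can be raised by adding a cost to $\ell_t$. It can be lowered by adding the same maintenance cost to each of $R_1,\dots,R_t$. ■

We will repeatedly use the following observation.

**LEMMA 2.** *If a concave, piecewise affine function $f$ has $m$ pieces on $\Lambda$, then every concave, piecewise affine function sufficiently close to $f$ in the uniform norm has at least $m$ pieces.*

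*Proof.* Choose three points inside each piece of $f$. The one-sided slopes of a concave function at the middle point lie between its two difference quotients. For a nearby function, both quotients are close to the slope of that piece. Hence the nearby function has at least $m$ distinct slopes. ■

### B.2 Tests with Both Kinds of Error

**Proof of Theorem 1:** The sum or minimum of two concave functions with $m_1$ and $m_2$ pieces has at most $m_1+m_2$ pieces. By (1), for fixed $x$ the function $W_t(x)$ has at most $3^{T+1-t}$ pieces in $\lambda$. This proves the upper bound.

For the lower bound, let $L=\lfloor(T-1)/2\rfloor\ge3$. We use the horizon $2L+1$ and proceed in four steps.

**The instance.** Since $0<\rho<1$, we can choose $\theta$ and $h>0$ with

$$\max\{1,2\rho\}<\theta-h<\theta+h<1+\rho.\tag{4}$$

Let $\nu=2h\lambda/(\lambda_+-\lambda_-)$, let $\delta>0$ be small, and set $p_0=1+\rho$. For $l=1,\dots,L$, set

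$$p_{2l-1}=p_{2l}=\delta^{-l},\qquad w_{2l-1}=w_{2l}=\delta^{l-1},$$

$$c_{2l-1}=(1-\beta)(2+\theta),\qquad c_{2l}=(1-\beta)(\delta^{-1}+\eta_l).$$

The constants $\eta_l$ are chosen below, independently of $\delta$ and $\lambda$. All prices are then positive for small $\delta$. In the last period, set $p_{2L+1}=0$, $w_{2L+1}=\nu\delta^L$, and $c_{2L+1}>2\max_\Lambda\nu$. Assumption 1 holds.

**The limit $\delta\to0$.** Define

$$U_l(x)=W_{2l-1}(\delta^{1-l}x)-\frac{L-l+1}{\delta},\qquad H_l(x)=W_{2l}(\delta^{1-l}x+\delta^{-l})-\frac{L-l+1}{\delta}.$$

Substituting in (1) and using $(1-\alpha)\rho=\beta$ gives

$$\begin{aligned}U_l(x)&=\min\{x+H_l(x),\ c_{2l-1}+\beta x+\alpha H_l(0)+(1-\alpha)H_l(\rho x)\},\\ H_l(x)&=\min\{x+U_{l+1}(2+\delta x),\\ &\qquad\quad(1-\beta)\eta_l+\beta x+\alpha U_{l+1}(1)+(1-\alpha)U_{l+1}(1+\rho+\delta\rho x)\}.\end{aligned}\tag{5}$$

Let $Z=\{1,1+\rho,2\}$. We have $V=U_1(1+\rho)+L/\delta$, and $U_{L+1}(x)=\nu x$ on $Z$.

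By induction in (1), $W_t$ is Lipschitz in $x$ with constant $\sum_{s\ge t}w_s$. The Lipschitz constants of the $U_l$ are therefore bounded as $\delta\to0$. It follows that the values of $U_l$ on $Z$, and of $H_l$ on $\{0\}\cup Z\cup\rho Z$, converge uniformly on $\Lambda$ to the solution of (5) with $\delta=0$.

These arguments of $U_l$ and $H_l$ correspond to at most $10L+3$ beliefs. Together with $0$ and $1$, they form the required set of at most $5T$ beliefs. Consider any grid containing this set. Up to an affine function of $x$, the function $W_t(x)$ is $x+S_{t-1}$ times the value at the belief $x/(x+S_{t-1})$. Linear interpolation in the belief is thus linear interpolation in $x$. This preserves the Lipschitz bound, since on the last, unbounded interval the slope is a delay loss for a patient known to be diseased and lies in $[0,\sum_{s\ge t}w_s]$. Equation (5) still holds at the listed arguments, so the grid values have the same limit, uniformly over such grids.

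By Lemma 2, it remains to show that $U_1(1+\rho)$ has more than $2^{L-3}$ pieces when $\delta=0$.

**One block acts as a V-shaped map.** Let $\delta=0$, and define

$$f_l=U_{l+1}(2),\qquad g_l=\alpha U_{l+1}(1)+(1-\alpha)U_{l+1}(1+\rho),\qquad d_l=\eta_l-\theta+\frac{g_l-f_l}{1-\beta}.$$

Both $f_l$ and $g_l$ are concave in $\lambda$. By (5),

$$H_l(x)=f_l+x-(1-\beta)\max\{0,x-\theta-d_l\}.$$

Suppose $|d_l|\le h$. By (4), $H_l(\rho x)=f_l+\rho x$ for $0\le x\le2$. Hence, for $x\in Z$,

$$U_l(x)=f_l+2x-(1-\beta)\max\{0,\ x-\theta-d_l,\ 2x-2-\theta\}.$$

Again by (4), the maximum equals $0$ at $x=1$ and $1+\rho-\theta-d_l$ at $x=1+\rho$. At $x=2$ it equals $2-\theta-\min\{d_l,0\}$. Writing $\simeq$ for equality up to a constant independent of $\lambda$, we obtain

$$U_l(1)\simeq f_l,\qquad U_l(1+\rho)\simeq f_l+(1-\beta)d_l\simeq g_l,\qquad U_l(2)\simeq f_l+(1-\beta)\min\{d_l,0\}.\tag{6}$$

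Consequently, $d_{l-1}\simeq(1-\alpha)d_l-\min\{d_l,0\}$.

Set $h_L=h$ and $h_{l-1}=\min\{\alpha,1-\alpha\}h_l/2$. Since $g_L-f_L=-(1-\beta)\nu$, we can choose $\eta_L$ so that $d_L$ maps $\Lambda$ affinely onto $[-h,h]$. We then choose $\eta_{L-1},\dots,\eta_1$ in turn so that

$$d_{l-1}=\max\{(1-\alpha)d_l,\ -\alpha d_l\}-h_{l-1}.\tag{7}$$

This map sends $[-h,h]$ into itself, so the supposition $|d_l|\le h$ holds at every step.

**Counting.** The map (7) is affine on each of $[-h_l,0]$ and $[0,h_l]$, and both images contain $[-h_{l-1},h_{l-1}]$. By downward induction, $\Lambda$ contains $2^{L-l}$ intervals with disjoint interiors that $d_l$ maps affinely onto $[-h_l,h_l]$. By (6),

$$U_1(1+\rho)\simeq g_1\simeq\alpha f_2+(1-\alpha)g_2\simeq\alpha(1-\beta)\min\{d_3,0\}+\alpha f_3+(1-\alpha)g_2.$$

The slope of $\min\{d_3,0\}$ drops strictly inside each of the $2^{L-3}$ intervals for $d_3$. The other two terms are concave and cannot cancel these drops. Finally, $L-3\ge T/2-4$. ■

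### B.3 Tests with One Kind of Error

Until the proof of Proposition 2, we fix a generic instance and a value $\lambda\in\Lambda$.

**LEMMA 3.** *Let $n$ be exposed on $I$ at $(X,Y)$.*

*(a) Its restriction to a subinterval $I'$ is exposed at $(X+A(n^-),\,Y+B(n^+))$, where $n^-$ and $n^+$ are the parts of $n$ before and after $I'$.*

*(b) If $n'$ has the same endpoints and is exposed at $(X',Y')\ge(X,Y)$, then $n'\ge n$ in every period.*

*Proof.* (a) Change $n$ within $I'$ while keeping its endpoints on $I'$. The price terms across the borders of $I'$ do not change. The other terms linking $I'$ to the rest of $I$ add up to $-A(n^-)B(n|_{I'})-A(n|_{I'})B(n^+)$. Hence $\Phi_I$ changes exactly as $\Phi_{I'}$ does at the stated point.

(b) The pointwise minimum $n\wedge n'$ and maximum $n\vee n'$ are segments with the same endpoints. Each term of $F_I$ is a convex function of a difference $n_t-n_s$, so $F_I$ is submodular. The functions $A$ and $B$ are separable and nondecreasing.

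If $n\wedge n'\ne n$, compare $n$ with $n\wedge n'$ at $(X,Y)$, and $n'$ with $n\vee n'$ at $(X',Y')$. Adding the two optimality inequalities gives

$$\begin{aligned}&F_I(n\wedge n')+F_I(n\vee n')-F_I(n)-F_I(n')\\&\qquad>(X'-X)[B(n)-B(n\wedge n')]+(Y'-Y)[A(n)-A(n\wedge n')]\ge0.\end{aligned}$$

This contradicts submodularity. ■

**LEMMA 4.** *Let $K_k$ be the largest number, on any one interval, of exposed segments with at most $k$ tests. Then $K_k\le T^{O(\log(k+2))}$.*

*Proof.* The *type* of a segment consists of its endpoints and the sum $\sum_tn_t$. An interval admits at most $Q=(T+1)^4$ types.

Distinct segments of one type are incomparable. By Lemma 3(b), they cannot be exposed at comparable points, and in particular not at points that share a coordinate. The set of points at which a given segment is exposed is convex. Thus, for the exposed segments of one type, these sets project to pairwise disjoint intervals on the $X$-axis, and likewise on the $Y$-axis.

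Consider an exposed segment with $k'$ tests, where $1\le k'\le k$. Cut it just before the period of its $\lceil k'/2\rceil$-th test. Both parts are exposed and have at most $\lfloor k/2\rfloor$ tests. Fix the position of the cut and the types of both parts, which can be done in at most $TQ^2$ ways.

Let $n^1,\dots,n^M$ be the exposed segments with these data, and choose a point $(X_i,Y_i)$ at which $n^i$ is exposed. These segments share a type, so we can number them with

$$X_1<\dots<X_M,\qquad Y_1>\dots>Y_M.$$

By Lemma 3(a), the first part of $n^i$ is exposed at a point with first coordinate $X_i$. Distinct first parts occupy disjoint intervals of the $X$-axis. As $i$ increases, the first part therefore changes at most $K_{\lfloor k/2\rfloor}-1$ times. The second part is exposed at a point with second coordinate $Y_i$, so the same bound applies to it.

At least one part changes at every step, and hence $M\le2K_{\lfloor k/2\rfloor}$. We conclude that $K_0\le T+1$ and $K_k\le T+1+2TQ^2K_{\lfloor k/2\rfloor}$, which proves the claim. ■

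For a segment $n$ with endpoints $k^-\le k^+$ and an index $k^-<k\le k^+$, let $\tau_k$ be the first period in which $n_t=k$. This is the date of test $k$.

**LEMMA 5.** *Suppose the instance is $D$-regular. Let $n,n'$ be exposed on $I$ with the same endpoints, and let $\tau,\tau'$ be their test dates. The indices $k$ can be divided into five consecutive, possibly empty, stretches such that the third has fewer than $D$ elements and, on each of the other four, $\tau_k-\tau'_k$ does not take both signs.*

*Proof.* Let the segments be exposed at $(X,Y)$ and $(X',Y')$. By symmetry, assume $Y'\le Y$.

The difference $n'_t-n_t$ vanishes at both ends of $I$ and changes by at most one per period. Its support therefore splits into runs $C_1,C_2,\dots$, in time order, separated by zeros. On $C_j$ it has a constant sign $\epsilon_j$. Let $\epsilon_ja_j$ and $\epsilon_jb_j$ be the contributions of $C_j$ to $A(n')-A(n)$ and $B(n')-B(n)$. Then $a_j,b_j>0$. Define

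$$r_j=\frac{a_j}{b_j},\qquad u_j=X'-X+\sum_{i\le j}\epsilon_ia_i,\qquad v_j=Y'-Y+\sum_{i>j}\epsilon_ib_i.$$

Restrict both segments to $C_j$ extended by one period on each side. By Lemma 3(a), the restrictions are exposed at points that differ by $(u_{j-1},v_j)$. Adding their strict optimality inequalities gives $\epsilon_j(u_{j-1}+r_jv_j)>0$. Since $u_j=u_{j-1}+\epsilon_ja_j$ and $v_{j-1}=v_j+\epsilon_jb_j$, it follows that

$$u_{j-1}+r_jv_{j-1}=u_j+r_jv_j,\quad\text{and this number has sign }\epsilon_j.\tag{8}$$

We claim that

$$i<j,\quad\epsilon_i=-1,\quad\epsilon_j=+1\qquad\Longrightarrow\qquad r_j<r_i.\tag{9}$$

First, $u_k>0$ for $i\le k<j$. Otherwise, Lemma 3 applied to the periods after $C_k$ would give $n'\le n$ there, contrary to $\epsilon_j=+1$.

Next, let $z_k=u_k+r_iv_k$. By (8), $z_i<0$. Suppose $i<k\le j$ and $z_{k-1}<0$. Then $v_{k-1}<0$, and $z_k=z_{k-1}+\epsilon_kb_k(r_k-r_i)$. There are three cases.

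- If $\epsilon_k=+1$, then $u_{k-1}+r_kv_{k-1}>0>z_{k-1}$ by (8). Hence $r_k<r_i$ and $z_k<0$.
- If $\epsilon_k=-1$ and $r_k\ge r_i$, then $z_k\le z_{k-1}<0$.
- If $\epsilon_k=-1$ and $r_k<r_i$, then $k<j$, so $u_k>0$. By (8), $u_k+r_kv_k<0$. Hence $v_k<0$ and $z_k<0$.

The induction reaches $k=j$, where the first case proves (9).

Let $k_j^-$ and $k_j^+$ be the common values of $n$ and $n'$ just before and just after $C_j$. If $\tau_k\ne\tau'_k$, the periods in which exactly one of the segments has reached $k$ lie in a single run $C_j$. In that case, $k_j^-<k\le k_j^+$ and $\tau_k-\tau'_k$ has sign $\epsilon_j$.

If no negative run precedes a positive run, two stretches suffice. Otherwise, let $C_i$ be the first negative run and $C_j$ the last positive run, so that $i<j$. Cut the indices after $k_i^-$, $k_i^+$, $k_j^-$ and $k_j^+$. The four outer stretches have the required sign property. The third has $g=k_j^--k_i^+$ elements.

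Each $r_l$ is a weighted average of $(p_t/w_t)\beta^{-(n_t+n'_t)}$ over $t\in C_l$. We have $n_t+n'_t\le2k_i^+-1$ on $C_i$ and $n_t+n'_t\ge2k_j^-+1$ on $C_j$. By (3), $r_j\ge\beta^{2D-2(g+1)}r_i$. Together with (9), this gives $g+1<D$. ■

**Proof of Proposition 1:** The first bound is Lemma 4 with $k=T$.

For the second, fix the interval and the endpoints. Divide the test indices into consecutive groups of $D$, the last possibly shorter. Let $s_g(n)$ be the sum of the test dates in group $g$. Classify the exposed segments by the eight integers

$$\sum_gg^e\,s_g(n),\qquad e=0,\dots,7.$$

There are $T^{O(1)}$ classes.

Take $n,n'$ in one class and apply Lemma 5. Call a group *exceptional* if it is not contained in one of the four outer stretches. At most four groups are exceptional: two at the third stretch and one at each of the other two cuts. The sequence $s_g(n)-s_g(n')$ thus splits into at most eight consecutive parts, none of which takes both signs. It has at most seven sign changes.

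If this sequence were nonzero, some polynomial in $g$ of degree at most seven would match the sign of each nonzero term. Their inner product would be positive, contradicting the equality of the eight integers. Hence $s_g(n)=s_g(n')$ for every $g$. On a non-exceptional group, this forces all the test dates to agree.

Every member of a class therefore differs from a fixed representative in at most four groups. The indices and dates of the tests in a group are determined by the restriction of the segment to the periods from the first to the last of those dates. That restriction is exposed and has fewer than $D$ tests, so there are at most $(T+1)^2K_D$ possibilities for it.

A class thus has at most $(1+(T+1)^2K_D)^4$ members. Summing over classes and endpoints and applying Lemma 4 completes the proof. ■

**Proof of Proposition 2:** Fix $\lambda$, an interval and a pair of endpoints. By genericity, the affine functions $\Phi_I(n;\cdot,\cdot)$ are distinct, so the minimizer is unique on a dense set of points. This has two consequences.

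1. At every point, the minimum over all segments equals the minimum over the exposed ones.
2. If a list contains all exposed segments, then a member is exposed exactly when it strictly beats the other members at some point. Indeed, it then does so on an open set, which contains a point with a unique minimizer.

Halve $\{0,\dots,T\}$ repeatedly to obtain a binary tree of intervals of height $\lceil\log_2(T+1)\rceil$. For each $j$, we partition $\Lambda$ into cells, which are intervals or single points. On each cell, the set of exposed segments will be constant at every node of height at most $j$. For $j=0$, one cell suffices.

Consider a cell for height $j$ and a node of height $j+1$. By Lemma 3(a), every exposed segment at this node is a concatenation of exposed segments of its children. This gives a list of at most $K^2$ candidates that is valid throughout the cell.

By consequence 2, a candidate is exposed exactly when a system of at most $K^2$ strict linear inequalities in $(X,Y)$ is feasible. The coefficients of $Y$ are differences of values of $A$, so they are nonzero and independent of $\lambda$. All other coefficients are affine in $\lambda$. Eliminating $Y$ leaves at most $K^4$ inequalities

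$$\mu_i(\lambda)X+\nu_i(\lambda)>0,$$

with $\mu_i,\nu_i$ affine. Their feasibility depends only on the signs of the $\mu_i$, the $\nu_i$, and the quadratics $\mu_i\nu_{i'}-\mu_{i'}\nu_i$.

Over all candidates and nodes, there are $O(TK^{10})$ such polynomials. Cutting the cell at the roots of those that are not identically zero gives $O(TK^{10})$ cells for height $j+1$.

At the root there are $(KT)^{O(\log T)}$ cells. By consequence 1, on each cell $V^s$ is the minimum of $\Phi(n;0,0)$ over a fixed set of at most $K$ segments with $n_0=0$. It therefore has at most $K$ pieces there. ■

**Proof of Theorem 2:** The function $V^s$ depends continuously on $(p,w,\beta)$, uniformly on $\Lambda$. By Lemma 2, a sufficiently small perturbation cannot reduce $m^s$.

Under Assumption 1, such a perturbation makes $p$, $w_1,\dots,w_T$ and $\beta$ positive. Each equation $A(n)=A(n')$ with $n\ne n'$ defines a proper hyperplane in $p$, so a further perturbation of $p$ makes the instance generic.

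A $D$-regular instance with $\beta>0$ needs only a perturbation of $p$, after which it is $(D+1)$-regular. If $\beta=0$, first make $p$ and $w$ positive, and then take $\beta>0$ so small that (3) holds strictly with $D=1$.

Propositions 1 and 2 now give both bounds. The last assertion follows from Lemma 1(b). ■

### B.4 Limits of the Upper Bound

A *chain function* on $\{1,\dots,N\}^L$ has the form

$$E(\xi;\lambda)=-\sum_{l<L}J_l\xi_l\xi_{l+1}+\sum_{l\le L}\big(\varphi_l(\xi_l)+\lambda\psi_l(\xi_l)\big),$$

where $J_l>0$ and the functions $\varphi_l,\psi_l$ are arbitrary. The next lemma recasts the three-copy recursion of Carstensen (1983b) and Mulmuley and Shah (2001), as presented by Gajjar and Radhakrishnan (2019), in this form.

**LEMMA 6.** *For integers $k\ge1$ and $b\ge2$, there is a chain function with $L=3^k$ and $N=k(b-1)+1$ whose minimum has at least $b^k$ pieces on $\Lambda$.*

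*Proof.* After an affine change of parameter, we may take $\Lambda=[-1,b^k]$. Consider the values $\lambda\in\{0,\dots,b^k-1\}$, and let $z_j(\lambda)=\lfloor\lambda/b^{k-j}\rfloor$.

For $j=0,\dots,k$, we construct a chain function $E_j$ in $3^j$ variables, a separable function $H_j$ independent of $\lambda$, and distinct vectors $v_j(z)$ for $0\le z<b^j$. They will have the following properties, where $i+v$ adds $i$ to every entry of $v$.

- The entries of $v_j(z)$ lie in $\{0,\dots,j(b-1)\}$, and the first and last are $0$.
- The minimizers of $E_j(\cdot;\lambda)$ are exactly the integer translates $i+v_j(z_j(\lambda))$ that lie in $\{1,\dots,N\}^{3^j}$.
- The difference $H_j(i+v_j(z))-iz$ depends only on $z$.

For $j=0$, take $E_0=H_0=0$ and $v_0(0)=(0)$.

For the inductive step, write $\xi=(\xi^1,\xi^2,\xi^3)$, and let

$$r=\xi^2_{\rm first}-\xi^1_{\rm last},\qquad r'=\xi^2_{\rm last}-\xi^3_{\rm first},\qquad y=\frac{\lambda+1/2}{b^{k-j-1}}-\frac12.$$

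Then $|y-z_{j+1}(\lambda)|<1/2$. Define the chain function

$$E_{j+1}=M\sum_{a=1}^3E_j(\xi^a;\lambda)+\frac{r^2+r'^2}{2}-y(r+r')+b\big[2H_j(\xi^2)-H_j(\xi^1)-H_j(\xi^3)\big].$$

There are finitely many pairs $(\xi,\lambda)$. For large $M$, every minimizer thus has $\xi^a=i_a+v_j(z)$ with $z=z_j(\lambda)$. On such vectors the first term is constant, and the remaining terms equal

$$\frac{r^2+r'^2}{2}-(y-bz)(r+r').$$

Over the integers, this is minimized exactly at $r=r'=e$, where $e=z_{j+1}(\lambda)-bz\in\{0,\dots,b-1\}$. That choice is feasible with $i_1=1$. The three properties therefore hold with

$$v_{j+1}(bz+e)=\big(v_j(z),\ e+v_j(z),\ v_j(z)\big),\qquad H_{j+1}=bH_j(\xi^1)+\frac{(\xi^2_{\rm first})^2-(\xi^1_{\rm last})^2}{2}.$$

The $b^k$ values of $\lambda$ give pairwise disjoint sets of minimizers of $E_k$. No two of them lie on a common piece, since a vector realizing that piece would be a minimizer at both. ■

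**Proof of Theorem 3:** Take $E$ from Lemma 6 with $b=3^k$, and set $J_L=1$. Use $L$ consecutive blocks, each with periods labeled $0,\dots,N$. The horizon is $L(N+1)-1\le k9^k$.

For small $\delta>0$, give period $i$ of block $l$ the data

$$p=P_l:=\frac{J_l\,\delta^{-l}}{(1-\beta)^2},\qquad w=\delta^{l-1}+\lambda q_{l,i}.$$

Here $q_{l,0}=0$, and the other $q_{l,i}$ are defined by

$$\sum_{i=\xi}^Nq_{l,i}=\frac{C-\psi_l(\xi)}{(1-\beta)P_l\,\xi},\qquad\xi=1,\dots,N.\tag{10}$$

For a large constant $C$, the right side is positive and decreasing in $\xi$. Thus $0\le q_{l,i}=O(\delta^l)$, and Assumption 1 holds. The ratio $p/w$ varies by a factor $1+O(\delta)$ within a block and grows by a factor of order $\delta^{-2}$ from one block to the next. The instance is therefore $1$-regular for small $\delta$.

Let $\Omega_l=P_l\delta^{l-1}$, which is of order $1/\delta$. A test in period $0$ of a block after the first costs $1/\delta$. A test in period $\xi\ge1$ of block $l$ costs

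$$\Omega_l(1-\beta)\Big[\xi(N+1-\xi)-\frac{1-\beta}{2}\Big]+\tilde\varphi_l(\xi),$$

where $\tilde\varphi_l$ is chosen below, independently of $\delta$. These prices are positive for small $\delta$.

**Each block contains exactly one test.** Suppose block $l$ has $j$ tests in periods $1,\dots,N$. Let $N_{ii'}$ be the number of them in periods $i+1,\dots,i'$. A test in period $\xi$ is counted by $\xi(N+1-\xi)$ pairs $i<i'$. Apart from a constant and the price of any test in period $0$, the terms of order $1/\delta$ that this block contributes to (2) are

$$\Omega_l\Big[\sum_{i<i'}\big(\beta^{N_{ii'}}-1+(1-\beta)N_{ii'}\big)-\frac{j(1-\beta)^2}{2}\Big].$$

The expression $\beta^a-1+(1-\beta)a$ vanishes for $a=0,1$ and is at least $(a-1)(1-\beta)^2$ for $a\ge1$. Since $N_{0N}=j$, the bracket equals $-(1-\beta)^2/2$ when $j=1$ and is nonnegative otherwise.

All remaining terms of (2) are $O(1)$. For small $\delta$, every optimal schedule thus has exactly one test in each block $l$, in some period $\xi_l\in\{1,\dots,N\}$.

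**These schedules reproduce $E$.** On such schedules, the terms of order $1/\delta$ are constant. By (10), the QALE terms within block $l$ equal $\lambda\psi_l(\xi_l)$ plus a schedule-independent term. Adjacent blocks $l$ and $l+1$ contribute

$$P_l\delta^l\,\big[N+1-(1-\beta)\xi_l\big]\big[\beta(N+1)+(1-\beta)\xi_{l+1}\big]+O(\delta).$$

This is $-J_l\xi_l\xi_{l+1}+O(\delta)$ plus an affine function of $(\xi_l,\xi_{l+1})$ that does not depend on $\delta$ or $\lambda$. Blocks further apart contribute $O(\delta)$.

Let $\tilde\varphi_l$ be $\varphi_l$ minus the linear terms in $\xi_l$ that arise from adjacent blocks. Up to an affine function of $\lambda$, we then have $V^s=\min_\xi E+O(\delta)$. Lemmas 2 and 6 give $m^s\ge3^{k^2}$. ■

**Proof of Proposition 3:** Let $L=\lfloor(T+1)/3\rfloor$ and use the horizon $3L-1$. For $l=1,\dots,L$, set

$$p_{3l-3}=M\delta^{-l},\qquad p_{3l-2}=(2\beta)^l,\qquad w_{3l-2}=-\frac{2\beta\,(2/\beta)^l}{(1-\beta)^2},\qquad w_{3l-1}=M\delta^l.$$

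All other $p_t$ and $w_t$ are zero. Add $\lambda q$ to $w_{3L-1}$, where $q>0$ is independent of $M$.

Let $\omega=(1-\beta^2)/2$. A test in period $3l-3$ costs $M^2$. A test in period $3l-2$ or $3l-1$ costs $\omega M^2$, plus a correction of size $O(M)$ chosen below.

Let $N_l$ count the tests in periods $3l-2$ and $3l-1$, and let $N_0$ count all other tests. As $M\to\infty$,

$$\frac{F}{M^2}\longrightarrow N_0+\sum_{l=1}^L(\beta^{N_l}+\omega N_l)+O(\delta).$$

Since $\beta(1-\beta)<\omega<1-\beta$, each summand is minimized only at $N_l=1$. Take $\delta$ small and then $M$ large. Every optimal schedule now has $N_0=0$ and $N_1=\dots=N_L=1$.

Let $\sigma_l=1$ if test $l$ falls in period $3l-1$, and $\sigma_l=0$ otherwise. Then

$$n_{3l-3}=l-1,\qquad n_{3l-2}=l-\sigma_l,\qquad n_{3l-1}=l.$$

In (2), the coefficient of $\sigma_l\sigma_{l'}$ for $l<l'$ is

$$-p_{3l-2}\,w_{3l'-2}\,\beta^{l'-l-1}(1-\beta)^2=2\cdot2^{l+l'}.$$

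All other terms are affine in $\sigma$, and their coefficients on the $\sigma_l$ are $O(M)$. With $z=\sum_l2^l\sigma_l$, the coefficient of $\lambda$ is a constant minus $q(1-\beta)\beta^Lz$.

Let $\zeta$ be the increasing affine map of $\Lambda$ onto $[0,2^{L+1}]$. We can choose $q$ and the price corrections so that, up to a schedule-independent affine function of $\lambda$,

$$F=z^2-2\zeta(\lambda)z.$$

Each of the $2^L$ possible values of $z$ is the unique minimizer when $|\zeta(\lambda)-z|<1$. Hence $m=m^s\ge2^L$. ■
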